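# The Tightness of Pairwise Robustness Certificates for Nearest Prototype Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest prototype classifiers (NPCs) are certified and trained with a lower bound on the minimal adversarial perturbation that compares two prototypes at a time. We determine how much this pairwise bound can lose, for every norm used in the decision and every norm used in the threat model. The loss is bounded if and only if the decision norm is polyhedral. The bound is always exact if and only if, in suitable coordinates, the distance is a weighted $\ell_1$-distance and the threat model is $\ell_\infty$. If the two norms coincide, the worst-case loss is at least a factor $2$. In each dimension $d\ge2$ exactly two norms attain this value: the $\ell_\infty$-norm and the range norm. For the $\ell_q$-threat model, the smallest loss over all decision norms is $\Theta(d^{\min\{1/2,1/q\}})$. Finally, for $\ell_p$-distances with $p\notin\{1,2,\infty\}$ and $d\ge 3$, the loss stays unbounded when any fixed number of prototypes is compared at a time.

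## 1. Introduction

Small perturbations of the input can change the decision of a classifier (Szegedy et al., 2014). A certificate excludes such perturbations up to some radius. Its value depends on how close this radius is to the true one, and a certificate can be loose for geometric reasons alone, for example near corners of the decision boundary (Leino, 2023).

For nearest prototype classifiers, Saralajew et al. (2020) use the hypothesis margin as a certificate. Wang et al. (2019) compute the exact radius for the Euclidean distance and derive a cheaper bound from the bisectors of pairs of prototypes. Voráček & Hein (2022) extend this pairwise bound to $\ell_p$-distances and $\ell_q$-threat models, prove that it dominates the margin, and use it as a training objective. They also show that the exact radius is often NP-hard to compute; see Barceló et al. (2025) for related results.

The pairwise bound works well in practice. On MNIST, Voráček & Hein report a mean $\ell_2$-bound of $1.96$ against an exact value of $1.99$. In their Appendix F they observe that for the $\ell_1$-distance and the $\ell_\infty$-threat model it is even exact. This suggests a question that does not seem to have been studied: *which distances guarantee that the pairwise certificate is tight, and how tight can any distance make it?*

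**Contributions:** we answer this for arbitrary norms on $\mathbb R^d$. None of the results needs a complexity assumption.

A) We give a formula for the worst-case ratio between the true and the certified radius. The ratio is finite exactly for polyhedral decision norms, and no other use of the pairwise radii improves it. We evaluate it for all $\ell_p$-distances and $\ell_q$-threat models.

B) We show that the exact case found by Voráček & Hein is the only one, up to weights and a change of coordinates. When decision and threat model use the same norm, we show that the best ratio is $2$ and classify the norms that attain it.

C) We prove a lower bound for all decision norms in terms of volumes. It gives the optimal order of the ratio for every $\ell_q$-threat model.

D) For $d\ge3$ we show that $p=1,2,\infty$ are the only exponents for which comparing a bounded number of prototypes gives a bounded ratio.

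## 2. Pairwise Certificates for NPCs

Throughout, $d\ge2$ and $N,T$ are norms on $\mathbb R^d$. The classifier measures distances with $N$, and perturbations are measured with $T$. We write $B_N,B_T$ for the closed unit balls and $B_T(z,r)=z+rB_T$.

Let $(w_i)_{i\in I}$ be finitely many prototypes. Let $I_y$ index those of class $y$ and $I_y^c$ the others; both sets are non-empty. A point $z$ with label $y$ is correctly classified if $\min_{i\in I_y}N(z-w_i)<\min_{j\in I_y^c}N(z-w_j)$. For $S\subset I_y$ and $j\in I_y^c$ let

$$
r(z)_{S,j}=\min\big\{T(x-z)\;:\;N(x-w_i)\ge N(x-w_j)\ \text{ for all } i\in S\big\}. \tag{1}
$$

As in Voráček & Hein (2022), ties count as adversarial. The pairwise radii are $\rho(z)_{i,j}=r(z)_{\{i\},j}$.

**Definition 2.1.** The **minimal adversarial perturbation** and the **pairwise certificate** of a correctly classified point $z$ are

$$
\epsilon(z)=\min_{j\in I_y^c} r(z)_{I_y,j},\qquad \lambda(z)=\min_{j\in I_y^c}\max_{i\in I_y}\rho(z)_{i,j}.
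$$

We have $0<\lambda(z)\le\epsilon(z)$, since dropping constraints can only decrease (1).

**Definition 2.2.** The **gap** $\Gamma(N,T)$ is the supremum of $\epsilon(z)/\lambda(z)$ over all sets of prototypes and all correctly classified points.

### 2.1 The gap for arbitrary norms

Write $x\preceq x'$ if $N(x')=N(x)+N(x'-x)$, that is, if $x$ lies on a shortest path from $0$ to $x'$. Define

$$
G(z)=\{x : x\preceq x'\text{ for all }x'\in B_T(z,1)\},\qquad Z=\{z: G(z)=\{0\}\}.
$$

Think of the origin as a prototype of a wrong class. Moving towards it along a shortest path preserves every constraint in (1). A point of $G(z)$ therefore satisfies at once all constraints that can be satisfied separately in $B_T(z,1)$. If such a point lies in the ball, it is a gate in the sense of Dress & Scharlau (1987). The gap measures how far outside the ball one may have to look.

**Theorem 2.3.** *For all norms $N$ and $T$,*

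$$
\Gamma(N,T)=\sup_{z\in Z}T(z).
$$

*Moreover, every valid lower bound on $\epsilon(z)$ that is a function of the numbers $\rho(z)_{i,j}$ alone has worst-case ratio at least $\Gamma(N,T)$.*

The norm $N$ is polyhedral if $B_N$ is a polytope. For a non-empty proper face $F$ of this polytope, let $C_F=\{tx:t\ge0,\ x\in F\}$ be its cone.

**Theorem 2.4.** *The gap $\Gamma(N,T)$ is finite if and only if $N$ is polyhedral. In that case, $z\in Z$ if and only if the facets of $B_N$ whose cones meet $B_T(z,1)$ have no common vertex.*

Finiteness for polyhedral norms is in the spirit of the error bound of Hoffman (1952) for linear inequalities. The description of $Z$ also gives the exact constant.

### 2.2 The gap of the $\ell_p$-NPC in the $\ell_q$-threat model

**Theorem 2.5.** *Let $1\le q\le\infty$ and let $q^*$ be the dual exponent. Then $\Gamma(\ell_p,\ell_q)=\infty$ for $1<p<\infty$, and*

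$$
\Gamma(\ell_1,\ell_q)=d^{1/q},\qquad \Gamma(\ell_\infty,\ell_q)=\big\|\big(1,(d-1)^{1/q}\big)\big\|_{q^*}.
$$

*These two values remain upper bounds on $\epsilon(z)/\lambda(z)$ if the constraint $x\in[0,1]^d$ is added to (1), provided that $z$ and the prototypes lie in $[0,1]^d$.*

| distance | $\ell_1$-threat | $\ell_2$-threat | $\ell_\infty$-threat |
|---|---|---|---|
| $\ell_1$ | $d$ | $\sqrt d$ | $1$ |
| $\ell_p$, $1<p<\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $\ell_\infty$ | $d-1$ | $\sqrt d$ | $2$ |

*Table 1. The gap of the pairwise certificate.*

Table 1 is quite different from the complexity table of Voráček & Hein (2022). The Euclidean distance allows exact certification in polynomial time, but its pairwise certificate has no guarantee. For the $\ell_\infty$-NPC in the $\ell_\infty$-threat model, the pairwise certificate is at least half the true radius in every dimension.

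## 3. Optimal Distances

We now treat the decision norm as a design choice.

### 3.1 When the certificate is exact

**Theorem 3.1.** *We have $\Gamma(N,T)=1$ if and only if there are linear coordinates on $\mathbb R^d$ and weights $c_l>0$ such that*

$$
N(x)=\sum_{l=1}^d c_l|x_l|,\qquad T(x)=\max_{l}|x_l|.
$$

Sufficiency is essentially the observation of Voráček & Hein. The converse shows in particular that no norm makes the certificate always exact unless the threat model is a parallelepiped.

### 3.2 The same norm for decision and threat model

The next two theorems rest on one fact: a small gap forces the cone over every face to be wide. Let $E_F$ be the linear span of a face $F$.

**Lemma 3.2.** *Let $N$ be polyhedral. For every non-empty proper face $F$ of $B_N$ there is a point $v_F$ with*

$$
T(v_F)\le\Gamma(N,T)\qquad\text{and}\qquad v_F+(B_T\cap E_F)\subset C_F .
$$

The **range norm** is the norm $\max_l x_l-\min_l x_l$ on the $d$-dimensional space $\mathbb R^{d+1}/\mathbb R(1,\dots,1)$. For images it is, up to a factor $2$, the $\ell_\infty$-distance after the best adjustment of the brightness. It is also called the tropical norm, and its Voronoi diagrams are studied by Criado et al. (2022).

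**Theorem 3.3.** *Every norm satisfies $\Gamma(N,N)\ge2$. Equality holds if and only if $N$ is linearly isometric to the $\ell_\infty$-norm or to the range norm.*

In the case of equality, Lemma 3.2 makes all faces of $B_N$ centrally symmetric. We deduce that the facet normals form a root system. Only the systems $A_1\times\dots\times A_1$ and $A_d$ turn out to be possible.

### 3.3 The best distance for a given threat model

A flag of a $d$-polytope is a chain of faces $F_1\subset\dots\subset F_d$ with $\dim F_k=k-1$. Let $\operatorname{fl}(B_N)$ be the number of flags of $B_N$. Let $\Pi_T$ be an origin-symmetric parallelepiped of least volume containing $B_T$; such parallelepipeds are studied by Pełczyński & Szarek (1991).

**Theorem 3.4.** *If $N$ is polyhedral, then*

$$
\Gamma(N,T)^d\;\ge\;\frac{\operatorname{fl}(B_N)}{2^d\,d!}\cdot\frac{\operatorname{vol}\Pi_T}{\operatorname{vol}B_T}.
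$$

*Consequently, every norm $N$ satisfies $\Gamma(N,T)\ge\frac12(\operatorname{vol}\Pi_T/\operatorname{vol}B_T)^{1/d}$.*

The first inequality is an equality for $(\ell_1,\ell_\infty)$. Kalai's conjecture $\operatorname{fl}(B_N)\ge2^dd!$ would remove the factor $\frac12$. Winter (2026) derives it from the symmetric Mahler conjecture, for which a proof has been announced. We do not use these results.

**Theorem 3.5.** *Let $1\le q\le\infty$ and $\theta=\min\{1/2,1/q\}$. Then*

$$
\frac{d^{\theta}}{2e}\;\le\;\inf_N\Gamma(N,\ell_q)\;\le\;\sqrt2\,d^{\theta}.
$$

*The upper bound is achieved by $N=\ell_1$ for $q\ge2$, and by the $\ell_1$-norm of the discrete cosine transform for $q\le2$.*

Thus no norm improves the two entries $\sqrt d$ in Table 1 by more than a constant factor. For the $\ell_1$-threat model, in contrast, a change of basis reduces the gap from $d$ to at most $\sqrt{2d}$.

## 4. Certificates with More Prototypes

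Wang et al. (2019) and Voráček & Hein (2022) both observe that few constraints of the exact problem are active in practice. It is therefore natural to keep $k$ constraints at a time:

$$
\lambda_k(z)=\min_{j\in I_y^c}\ \max_{S\subset I_y,\ |S|\le k} r(z)_{S,j}.
$$

Let $\Gamma_k(N,T)$ be the supremum of $\epsilon(z)/\lambda_k(z)$. For $N=\ell_1$ and $N=\ell_\infty$ it is finite already for $k=1$.

**Theorem 4.1.** *Let $T$ be any norm.*

*i) $\Gamma_k(\ell_2,T)=\infty$ for $k<d$, and $\Gamma_k(\ell_2,T)=1$ for $k\ge d$.*

*ii) If $d\ge3$, $1<p<\infty$ and $p\ne2$, then $\Gamma_k(\ell_p,T)=\infty$ for every $k$.*

The exactness in i) is a direct application of Helly's theorem. Part ii) shows that for the other exponents even an approximate version fails.

## 5. Conclusion

The worst-case quality of the pairwise certificate is determined by the cones over the faces of the unit ball. This singles out $\ell_1$ for exactness, and $\ell_\infty$ and the range norm when decision and threat model agree. It also shows that a loss of order $\sqrt d$ is unavoidable for Euclidean perturbations. We do not know whether $\inf_N\Gamma(N,\ell_2)$ is exactly $\sqrt d$. Since the Euclidean NPC has no worst-case guarantee, the tightness observed on MNIST must come from the data and the learned prototypes.

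---

The proofs follow in the order of the statements.

## A. Proof of Theorem 2.3

**Lemma A.1.** *For every $z$ there is $x\in G(z)$ with $z-x\in Z$.*

*Proof.* The set $G(z)$ is compact and contains $0$. Let $x$ maximize $N$ on it, and let $h\in G(z-x)$. For every $x'\in B_T(z,1)$ we have $x\preceq x'$ and $h\preceq x'-x$. Hence

$$
N(x')=N(x)+N(h)+N(x'-x-h)\ge N(x+h)+N(x'-x-h)\ge N(x').
$$

Equality holds throughout, so $x+h\in G(z)$ and $N(x+h)=N(x)+N(h)$. Maximality gives $h=0$. ∎

**Upper bound.** Let $j$ attain the minimum in $\lambda(z)$. After a translation and a scaling, $w_j=0$ and $\lambda(z)=1$. For every $i\in I_y$ there is then $x^i\in B_T(z,1)$ with $N(x^i-w_i)\ge N(x^i)$. Take $x$ from Lemma A.1. Since $x\preceq x^i$,

$$
N(x-w_i)\ge N(x^i-w_i)-N(x^i-x)\ge N(x^i)-N(x^i-x)=N(x). \tag{2}
$$

Thus $x$ satisfies all constraints, and $\epsilon(z)\le T(z-x)\le\sup_Z T$.

**Lower bound.** Let $z\in Z$ and $0<R<T(z)$. Every $x\in B_T(z,R)$ is non-zero, so it is not in $G(z)$. Hence there is $x'\in B_T(z,1)$ with $N(x')<N(x)+N(x'-x)$. In particular $x'\neq x$. Put

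$$
t=\max\{0,N(x')-N(x'-x)\},\qquad w=x+t\,\frac{x-x'}{N(x-x')}.
$$

Then $N(x-w)=t<N(x)$, while $N(x'-w)=N(x'-x)+t\ge N(x')$.

The open sets $\{u:N(u-w)<N(u)\}$ obtained in this way cover $B_T(z,R)$. Choose a finite subcover. Use its points $w$ as the prototypes of class $y$, and $0$ as the only other prototype. Then $z$ is correctly classified and $\epsilon(z)>R$. The points $x'$ show that $\lambda(z)\le1$. Letting $R\to T(z)$ proves the formula.

**Other functions of the radii.** The classifiers just constructed have one wrong prototype and radii $\rho_1,\dots,\rho_m$, not all zero. It suffices to find a classifier and a point with the same radii and with $\epsilon=\max_i\rho_i$.

Let $H(w)=\{x:N(x-w)\ge N(x)\}$. The sets $H(tw)=tH(w)$ increase with $t>0$, because $t\mapsto N(x-tw)-N(x)$ is convex and vanishes at $0$. A point $w\ne0$ is not in the closed set $H(w)$. By scaling, we can choose $w$ so that its $T$-distance to $H(w)$ exceeds all $\rho_i$.

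The distance from $w$ to $tH(w)$ is continuous in $t$ and vanishes at $t=2$. It therefore equals $\rho_i$ for some $t_i\in[1,2]$. Take the input $w$, the correct prototypes $t_iw$ and the wrong prototype $0$. The radii are the $\rho_i$, and the feasible sets are nested, so $\epsilon(w)=\max_i\rho_i$. ∎

## B. Proof of Theorem 2.4

**Non-polyhedral norms.** Here $B_N$ has infinitely many extreme points. For any $R>0$, compactness gives two of them, $b\neq b'$, with $T(b-b')\le1/R$.

If $x\preceq Rb$ and $x\notin\{0,Rb\}$, then $b$ is a convex combination, with positive weights, of $x/N(x)$ and $(Rb-x)/N(Rb-x)$. Both vectors must equal $b$. Thus $x\preceq Rb$ implies $x\in[0,Rb]$, and likewise for $b'$.

Both $Rb$ and $Rb'$ lie in $B_T(Rb,1)$, so $G(Rb)=\{0\}$. Hence $Z$ contains points of arbitrarily large norm, and $\Gamma(N,T)=\infty$.

**Polyhedral norms.** Each cone has the form $C_F=\{x:f(x)=N(x)\}$ for a linear form $f\le N$. If $x'\in C_F$ and $x\preceq x'$, then $f(x)+f(x'-x)=N(x)+N(x'-x)$. Therefore

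$$
x'\in C_F,\quad x\preceq x'\quad\Longrightarrow\quad x\in C_F\ \text{ and }\ x'-x\in C_F. \tag{3}
$$

For a vertex $b$, let the *star* $U_b$ be the complement of the union of the cones over the facets that do not contain $b$. It is open and invariant under positive scaling. The claimed description of $Z$ reads

$$
z\notin Z\iff B_T(z,1)\subset U_b\ \text{ for some vertex } b. \tag{4}
$$

Suppose that $0\neq x\in G(z)$. By (3), every facet whose cone meets $B_T(z,1)$ contains $x/N(x)$. These facets intersect in a non-empty face, so they share a vertex.

Conversely, let $B_T(z,1)\subset U_b$. By compactness there is $t>0$ with $x'-tb\in U_b$ for all $x'\in B_T(z,1)$. Each such point lies in the cone over a facet containing $b$. As $N$ is linear on that cone, $N(x')=N(x'-tb)+t$. Hence $tb\in G(z)$, which proves (4).

The stars cover the compact unit sphere of $T$. So there is $\delta>0$ such that each ball $B_T(u,\delta)$ with $T(u)=1$ lies in a star. By (4) and scaling, $\Gamma(N,T)\le1/\delta$. ∎

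## C. Proof of Theorem 2.5

The case $1<p<\infty$ follows from Theorem 2.4.

**Proof for case $p=1$.** The stars are the half-spaces $\{\pm x_l>0\}$. By (4), $Z=[-1,1]^d$, and the largest $\ell_q$-norm on this set is $d^{1/q}$.

**Proof for case $p=\infty$.** Facets of the cube have no common vertex exactly when two of them are opposite. Let $z\in Z$ and $m=(d-1)^{1/q}\ge1$. By symmetry we may assume that $z=(\bar z,s)$ with $s\ge0$, and that the unit $\ell_q$-ball around $z$ contains a point $x=(\bar x,-t)$ with $t=\|x\|_\infty$. By Hölder's inequality,

$$
\|z\|_q\le\|\bar z-\bar x\|_q+mt+s\le\|\bar z-\bar x\|_q+m(s+t)\le\|(1,m)\|_{q^*}\|z-x\|_q\le\|(1,m)\|_{q^*}.
$$

For equality, choose $\alpha,t\ge0$ with $\|(\alpha,t)\|_q=1$ and $\alpha+mt=\|(1,m)\|_{q^*}$. The point $z=(t+\alpha/m,\dots,t+\alpha/m,0)$ has distance $1$ from both points $(t,\dots,t,\pm t)$. Thus $z\in Z$, and $\|z\|_q=\alpha+mt$.

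**Box constraints.** Repeat the upper bound of Appendix A with the box-constrained value of $\lambda(z)$, translating and scaling the box as well. The points $z$, $w_j$ and $x^i$ lie in the box.

Coordinatewise clipping to the box fixes these points and increases no $\ell_p$- or $\ell_q$-distance. The clipped point $x$ is therefore still on a shortest path from $w_j$ to each $x^i$, so (2) applies to it. Its distance to $z$ has not increased. ∎

## D. Proof of Theorem 3.1

For a weighted $\ell_1$-norm the stars are the half-spaces $\{\pm x_l>0\}$. With $T=\ell_\infty$ this gives $Z=B_T$ and $\Gamma(N,T)=1$.

Conversely, let $\Gamma(N,T)=1$. Then $N$ is polyhedral. By (4) and scaling, every $T$-ball that misses the origin lies in a star.

Let $u$ be a point with $T(u)=1$ at which $T$ is differentiable, with derivative $a$. The balls $B_T(nu,n-1/n)$, $n\ge2$, increase with $n$ and miss the origin. Their union contains $\{a>0\}$, because $T(nu-x)=n-a(x)+o(1)$. There are finitely many stars, so $\{a>0\}\subset U_b$ for some vertex $b$.

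By symmetry, $\{a<0\}\subset U_{-b}$. No facet contains both $b$ and $-b$, so $U_b$ and $U_{-b}$ are disjoint. Since they are open,

$$
U_b=\{a>0\},\qquad U_{-b}=\{a<0\}.
$$

All these derivatives have dual norm $1$, so distinct ones define distinct half-spaces. Hence there are only finitely many, say $\pm a_1,\dots,\pm a_n$, and they belong to distinct vertices $\pm b_1,\dots,\pm b_n$. Points of differentiability are dense, so $T=\max_l|a_l|$.

A vertex is the intersection of the facets containing it, so it lies in its own star and in no other. Thus $a_l(b_l)>0$, and $a_l$ vanishes on every vertex other than $\pm b_l$. This shows that the $a_l$ are linearly independent.

Since $\max_l|a_l|$ is a norm, it follows that $n=d$ and that $B_N$ has no further vertices. In the coordinates $x_l=a_l(x)$, the norm $T$ is the maximum norm and $B_N$ is a cross-polytope with its vertices on the axes. ∎

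## E. Proofs of Lemma 3.2 and Theorem 3.3

*Proof of Lemma 3.2.* Choose $z$ so deep in the relative interior of $C_F$ that $z+(B_T\cap E_F)\subset C_F$. Take $x$ from Lemma A.1 and put $v_F=z-x$. Then $T(v_F)\le\Gamma(N,T)$ by Theorem 2.3. For $u\in B_T\cap E_F$ we have $x\preceq z+u$, so (3) gives $v_F+u\in C_F$. ∎

*Proof of Theorem 3.3.* By Theorem 2.4 we may assume that $N$ is polyhedral.

**Step 1: the lower bound.** Let $F$ be a proper face of dimension at least $1$, and let $\nu=N(v_F)$. For $u\in F$, Lemma 3.2 gives $v_F-u\in C_F$. As $N$ is linear on $C_F$, this point has norm $\nu-1$. Hence

$$
v_F-F\subset(\nu-1)F.
$$

Comparing diameters yields $\Gamma(N,N)\ge\nu\ge2$.

In Steps 2 to 5 we assume $\Gamma(N,N)=2$. Then $\nu=2$, and every such face $F$ is symmetric about $v_F/2$.

**Step 2: the facet normals.** A polytope whose two-dimensional faces are all centrally symmetric is a Minkowski sum of segments (Ziegler, 1995, Section 7.3). So $B_N=\sum_{l=1}^n[-g_l,g_l]$ with $g_l\ne0$. Put $m_l=N(g_l)$.

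Identify a linear form $h$ with the vector of values $h_l=h(g_l)$. Its dual norm is $\|h\|_1$. Let $\Phi$ be the set of vertices of the dual unit ball, so that $N=\max_{f\in\Phi}f$. We claim that

$$
f_l\in\{0,\pm m_l\}\qquad\text{for all } f\in\Phi\text{ and all } l. \tag{5}
$$

The facet $F$ on which $f=1$ has center $c=\sum_l\operatorname{sign}(f_l)g_l$. By Step 1 and Lemma 3.2, $2c+B_N\subset C_F$. If $\|h\|_1=1$, then $f-h\ge0$ on $C_F$, and therefore

$$
\|f-h\|_1\le(f-h)(2c)=2-2\sum_l\operatorname{sign}(f_l)h_l.
$$

Let $A$ be the support of $f$, and suppose that $f_lh_l\ge0$ for all $l$. The left side is then $2-2\sum_{l\in A}\min\{|f_l|,|h_l|\}$, and the right side is $2-2\sum_{l\in A}|h_l|$. Hence $|h_l|\le|f_l|$ for all $l\in A$.

After normalization, this applies to every $h$ in the dual ball that is close to $f$. For $l\in A$, the point $f$ is thus a local maximizer of $h\mapsto\operatorname{sign}(f_l)h_l$ on the dual ball. By convexity it is a global maximizer. The maximum is $N(g_l)$, which proves (5).

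**Step 3: integrality.** Let $h\ne0$ be a linear form with $h_l\in m_l\mathbb Z$ for all $l$. We show that $\|h\|_1$ is an integer, and that $h\in\Phi$ if $\|h\|_1=1$. The argument is the conformal decomposition known from regular matroids (Tutte, 1956).

Write $h/\|h\|_1$ as a convex combination of elements of $\Phi$, and let $f$ occur with positive weight. The triangle inequality for $\|\cdot\|_1$ is an equality here, so $f_l\neq0$ implies $f_lh_l>0$. By (5), $h-f$ again has entries in $m_l\mathbb Z$, and $\|h-f\|_1=\|h\|_1-1$. Repeating this until we reach $0$ proves both statements.

**Step 4: the root system.** Define the inner product $\langle f,h\rangle=2\sum_lf_lh_l/m_l$. By (5), $\langle f,f\rangle=2$ for $f\in\Phi$. For $f,h\in\Phi$ with $f\ne\pm h$, put

$$
\alpha=\sum_{l:\,f_lh_l>0}m_l,\qquad\beta=\sum_{l:\,f_lh_l<0}m_l .
$$

By Step 3, $\|f-h\|_1=2-2\alpha$ is a positive integer, so $\alpha\in\{0,\frac12\}$. If $\alpha=\frac12$, then $f-h\in\Phi$. By (5) it has no entry $\pm2m_l$, so $\beta=0$. The same argument applies to $f+h$. This leaves two possibilities:

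- The supports of $f$ and $h$ are disjoint, and $\langle f,h\rangle=0$.
- The common support has total weight $\alpha+\beta=\frac12$, we have $\langle f,h\rangle=\pm1$, and $f-\langle f,h\rangle h\in\Phi$.

Thus $\Phi$ is a root system in which all roots have the same length. The irreducible components of such a system have type $A$, $D$ or $E$ (Humphreys, 1972, Section 11.4).

A component not of type $A$ has a branch node in its Dynkin diagram. This is a root $f$ with inner product $-1$ with three mutually orthogonal roots. Their supports are disjoint, and each meets the support of $f$ in weight $\frac12$. This is impossible, since the support of $f$ has weight $\|f\|_1=1$.

All components therefore have type $A$. The roots of $A_s$ are the forms $x_k-x_l$, $k\neq l$, on $\mathbb R^{s+1}/\mathbb R(1,\dots,1)$. So $\mathbb R^d$ splits into a direct sum, and $N$ is the maximum of the range norms of the summands.

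**Step 5: excluding mixed sums.** Suppose that there are at least two summands and that the first has dimension at least $2$. Let $u$ be a unit vector in the sum of the others, and put

$$
z=\big((1,-1,0,0,\dots,0),\,3u\big),\qquad x^\pm=\big((1,-1,\pm1,0,\dots,0),\,2u\big).
$$

Then $N(z)=3$, $N(x^\pm)=2$ and $N(z-x^\pm)=1$. The point $x^+$ lies in the cone over the facet $x_3-x_2=1$, and $x^-$ in the cone over the facet $x_1-x_3=1$. These facets are disjoint, as a common point would satisfy $x_1-x_2=2$. Hence $z\in Z$ and $\Gamma(N,N)\ge3$, a contradiction.

So either all summands are one-dimensional, which gives $\ell_\infty$, or there is only one, which gives the range norm.

**Step 6: both norms have gap $2$.** For $\ell_\infty$ this is Theorem 2.5. For the range norm, let $N(z)>2$ and $\mu=(\max_lz_l+\min_lz_l)/2$.

Suppose that the cone over the facet $x_k-x_l=1$ contains a point $x$ with $N(x-z)\le1$. Then $x_k$ is a largest and $x_l$ a smallest coordinate of $x$. Hence $z_k\ge\max z-1>\mu$ and $z_l\le\min z+1<\mu$.

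The indicator vector of $\{s:z_s>\mu\}$ thus lies on all these facets. By Theorem 2.4, $z\notin Z$. ∎

## F. Proofs of Theorems 3.4 and 3.5

*Proof of Theorem 3.4.* We use one simplex per flag, as in the volume estimates of Rogers (1958). Write $\Gamma=\Gamma(N,T)$.

Each point $v_F$ of Lemma 3.2 lies in the relative interior of $C_F$. For a flag $F_1\subset\dots\subset F_d$, put $v_k=v_{F_k}$, $E_k=E_{F_k}$ and $E_0=\{0\}$. As the flag varies, the cones spanned by $v_1,\dots,v_d$ are the cones over a barycentric subdivision of the boundary of $B_N$. Hence the simplices $\operatorname{conv}(0,v_1,\dots,v_d)$ have disjoint interiors. They all lie in $\Gamma B_T$.

Fix a flag. Let $a_k$ be the linear form on $E_k$ that vanishes on $E_{k-1}$, is non-negative on $C_{F_k}$, and has maximum $1$ on $B_T\cap E_k$. Lemma 3.2 gives $a_k(v_k)\ge1$. By the Hahn–Banach theorem, $a_k$ extends to $\mathbb R^d$ with $|a_k|\le T$.

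Let $A$ be the matrix with rows $a_k$, and $V$ the matrix with columns $v_k$. Then $AV$ is triangular with diagonal entries at least $1$, so $|\det A||\det V|\ge1$. The parallelepiped $\{x:\|Ax\|_\infty\le1\}$ contains $B_T$ and has volume $2^d/|\det A|$. The simplex of the flag therefore has volume

$$
\frac{|\det V|}{d!}\ge\frac1{d!\,|\det A|}\ge\frac{\operatorname{vol}\Pi_T}{2^d\,d!}.
$$

Summing over all flags gives the first inequality.

A $k$-polytope has at least $k+1$ facets, so $\operatorname{fl}(B_N)\ge(d+1)!$. This gives the second inequality for polyhedral norms. For all other norms the gap is infinite. ∎

*Proof of Theorem 3.5.* Let $T=\ell_q$. A linear form with $|a|\le T$ satisfies $\|a\|_{q^*}\le1$, and hence $\|a\|_2\le d^{1/q-\theta}$. Hadamard's determinant inequality gives $(\operatorname{vol}\Pi_T)^{1/d}\ge2d^{\theta-1/q}$.

From $B_{\ell_q}\subset d^{1-1/q}B_{\ell_1}$ and $\operatorname{vol}B_{\ell_1}=2^d/d!\le(2e/d)^d$ we get $(\operatorname{vol}B_T)^{1/d}\le2e\,d^{-1/q}$. Theorem 3.4 now yields the lower bound.

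For $q\ge2$ the upper bound follows from Theorem 2.5. For $q\le2$, let $N(x)=\|Dx\|_1$, where $D$ is the orthogonal matrix of the discrete cosine transform. Its entries have absolute value at most $\sqrt{2/d}$. The stars are the half-spaces $\{\pm(Dx)_k>0\}$. Writing $D_k$ for the rows, (4) shows that every $z\in Z$ satisfies

$$
|(Dz)_k|\le\|D_k\|_{q^*}\le\sqrt2\,d^{1/2-1/q}.
$$

Thus $\|z\|_q\le d^{1/q-1/2}\|Dz\|_2\le\sqrt{2d}$. ∎

## G. Proof of Theorem 4.1

**Proof for case $p=2$, $k\ge d$.** Fix $j$ and let $R=\max_{|S|\le d}r(z)_{S,j}$. Each constraint in (1) defines a convex set containing $w_j$. Add the ball $B_T(z,R)$ to this finite family.

Any $d+1$ members intersect: either they all contain $w_j$, or they are the ball and at most $d$ constraint sets. By Helly's theorem all members intersect. So $r(z)_{I_y,j}\le R$, and $\epsilon(z)=\lambda_d(z)$.

For the remaining cases let $1<p<\infty$. Call a function on $\mathbb R^{d-1}$ *admissible* if it is a locally uniform limit of positive multiples of the functions

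$$
\phi_{a,c}(\xi)=\|\xi-a\|_p^p-\|\xi\|_p^p+c,\qquad a\in\mathbb R^{d-1},\ c\in\mathbb R.
$$

**Lemma G.1.** *Let $\phi_1,\dots,\phi_m$ be admissible, with $\min_i\phi_i<0$ everywhere. Suppose that for every $S$ with $|S|\le k$ there is a point $\xi_S$ at which all $\phi_i$, $i\in S$, are positive. Then $\Gamma_k(\ell_p,T)=\infty$.*

*Proof.* Choose $R_0>0$ with $T((\xi_S,0))\le R_0$ for all $S$, and fix $R>R_0$. We need the hypotheses only on the projection of $B_T(0,R)$ to the first $d-1$ coordinates. On this compact set they persist under small uniform changes and under positive scaling. So we may assume $\phi_i=\phi_{a_i,c_i}$.

For large $M$, take the input $z=(0,M)$, the wrong prototype $0$, and the correct prototypes

$$
w_i=\Big(a_i,\ -\frac{c_i}{pM^{p-1}}\Big).
$$

For $x=z+(\xi,s)$, the mean value theorem in the last coordinate gives

$$
\|x-w_i\|_p^p-\|x\|_p^p\longrightarrow\phi_i(\xi)\qquad(M\to\infty),
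$$

uniformly for $(\xi,s)\in B_T(0,R)$. Hence $\epsilon(z)>R$ and $\lambda_k(z)\le R_0$ for large $M$. As $R$ is arbitrary, the claim follows. ∎

The function $\|\xi\|_p^p$ is continuously differentiable with gradient $p\psi(\xi)$, where $\psi(\xi)_l=\operatorname{sign}(\xi_l)|\xi_l|^{p-1}$. Locally uniformly in $\xi$,

$$
\frac{\phi_{ta,0}(\xi)}{pt}\xrightarrow{t\downarrow0}-\langle a,\psi(\xi)\rangle,\qquad
\frac{\phi_{ta,0}(\xi)-\|ta\|_p^p}{pt^{p-1}}\xrightarrow{t\to\infty}-\langle\psi(a),\xi\rangle .
$$

The constant $c$ is free and $\psi$ is a bijection. So every affine function of $\xi$ and every affine function of $\psi(\xi)$ is admissible.

**Proof for case $k<d$.** Apply Lemma G.1 to $\xi_1,\dots,\xi_{d-1}$ and $-1-\sum_l\xi_l$. These $d$ functions sum to $-1$, and any $d-1$ of them can be made positive simultaneously.

**Proof for case $p\ne2$, $d\ge3$.** We use only the coordinates $\xi_1,\xi_2$. First let $\gamma=p-1>1$. Divide the strictly convex arc $\{\xi\ge0:\xi_1^\gamma+\xi_2^\gamma=1\}$ into $k+1$ subarcs. Let $L_i$ be an affine function that vanishes on the chord of the $i$-th subarc and is positive at the origin. The polygon $\{\xi\ge0:L_i(\xi)\ge0\text{ for all }i\}$ lies in $\{\xi_1^\gamma+\xi_2^\gamma\le1\}$.

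Push an interior point of the $i$-th subarc slightly outwards. This gives a point $\xi^i$ with positive coordinates at which $\xi_1^\gamma+\xi_2^\gamma>1$ and $L_{i'}>0$ for all $i'\ne i$. Choose $\eta>0$ such that $\xi_1^\gamma+\xi_2^\gamma>1+\eta$ at all these points. The admissible functions

$$
\xi_1,\quad\xi_2,\quad L_1,\dots,L_{k+1},\quad\psi(\xi)_1+\psi(\xi)_2-1-\eta
$$

are nowhere all non-negative. Any $k$ of them omit some $L_i$, and are then positive at $\xi^i$. Lemma G.1 applies.

If $p<2$, use the same construction in the variable $\zeta=\psi(\xi)$. Affine functions of $\zeta$ and of $\psi^{-1}(\zeta)$ are admissible, and $\psi^{-1}$ has exponent $\gamma=1/(p-1)>1$. ∎
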